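# On exact thresholds and optimal rates for bubble date estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-regime bubble model of Kurozumi and Skrobotov (2023) when the mildly explosive and mildly integrated roots approach unity at arbitrary rates. We obtain the convergence rates of the collapse and recovery date estimators, and necessary and sufficient conditions for them to equal the true dates with probability tending to one. The usual collapse date estimator is suboptimal: it cannot be exact unless the bubble grows by a factor of larger order than $T^{1/6}$. Splitting the sample where the series has lost half of its peak value removes this requirement and attains the minimax rate for both dates. We derive the limiting distributions under nonstationary volatility, which settles the open knife-edge case. We also show that serial correlation can make the recovery fraction estimator inconsistent, and we give a correction.

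## 1 Introduction

Dating a bubble is a structural change problem in which an autoregressive root moves from unity to an explosive value, then to a stationary value, and finally back to unity. Phillips et al. (2011, 2015) date such episodes with recursive unit root tests. Harvey et al. (2017) minimize a sum of squared residuals (SSR) instead and prove consistency for bubbles of fixed magnitude. Kejriwal et al. (2025) modify the least squares approach for an instantaneous crash.

The theory for a single break in an AR(1) coefficient goes back to Chong (2001). Pang et al. (2018) treat one switch between a unit root and a root that deviates moderately from unity in the sense of Phillips and Magdalinos (2007). Pang et al. (2021) estimate the breaks of a three-regime bubble model one at a time, as in Bai (1997), and find that the collapse is identified first.

The closest work is Kurozumi and Skrobotov (2023) (KS hereinafter), who add a final unit root regime and take the roots to be $1+c_a/T^a$ and $1-c_b/T^b$. Call a date estimator *exact* if it equals the true date with probability tending to one. Theorem 1 of KS states that the collapse date estimator is exact. Their Theorem 3 states that the recovery date estimator is exact if $a<b$ and has an error of order $T^b$ if $a>b$. They leave open the knife-edge case in which the collapse undoes the growth to first order. Later papers examine volatility weighting by simulation and construct confidence sets (Kurozumi and Skrobotov, 2026a,b), again without resolving this case. To our knowledge, neither necessary conditions for exactness nor lower bounds are available for this model.

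In this study, we replace both theorems by sharp results for all mildly explosive and mildly integrated roots. First, we characterize when the collapse date estimator is exact. One of the two conditions is intrinsic to the problem, while the other is a cost of pooling the last two regimes. Second, we propose a different split that avoids this cost and still requires $O(T)$ computations. Third, we characterize exactness for the recovery date and obtain three types of limiting distribution, all of which occur in the knife-edge case. Fourth, we prove that no estimator improves on the rates of the modified procedure. Finally, we show that the extension to correlated shocks in KS requires an additional restriction.

Section 2 sets out the model, and Section 3 contains the main results. Section 4 deals with serial correlation, and Section 5 concludes. The proofs are in the appendix. Results of KS are numbered as in the September 2022 version of arXiv:2110.04500.

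## 2 Model and Assumptions

The observations are generated by

$$
y_t=\begin{cases}
c_0T^{-\eta_0}+y_{t-1}+\varepsilon_t, & 1\le t\le k_e,\\
\phi_a y_{t-1}+\varepsilon_t, & k_e<t\le k_c,\\
\phi_b y_{t-1}+\varepsilon_t, & k_c<t\le k_r,\\
c_1T^{-\eta_1}+y_{t-1}+\varepsilon_t, & k_r<t\le T,
\end{cases}\tag{1}
$$

where $\eta_0,\eta_1>1/2$, and $y_0=o_p(T^{1/2})$ is independent of the shocks. The dates $k_e$, $k_c$ and $k_r$ mark the emergence, collapse and recovery. Put $\alpha:=\phi_a-1$ and $\beta:=1-\phi_b$. Dependence on $T$ is suppressed.

**Assumption 1.** $(k_e,k_c,k_r)/T\to(\tau_e,\tau_c,\tau_r)$ with $0<\tau_e<\tau_c<\tau_r<1$.

**Assumption 2.** $\alpha\to0$, $\beta\to0$, $T\alpha\to\infty$ and $T\beta\to\infty$.

**Assumption 3.** $\varepsilon_t=\omega(t/T)e_t$, where $\{e_t\}$ is i.i.d.$(0,1)$ with $E[e_t^4]<\infty$, and $\omega$ is nonrandom with $0<\underline\omega\le\omega(\cdot)\le\overline\omega<\infty$.

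Assumptions 1 and 3 follow KS. Assumption 2 contains their specification

$$
\alpha=c_aT^{-a},\qquad \beta=c_bT^{-b},\qquad c_a,c_b>0,\quad 0<a,b<1.\tag{2}
$$

Define

$$
g:=\phi_a^{k_c-k_e},\qquad A:=\sqrt T\,g,\qquad R:=A\,\phi_b^{k_r-k_c}.
$$

Here $g$ is the growth factor of the bubble, $A$ is the order of its peak, and $R$ is the order of what remains of it at the recovery date. Under (2), $g$ grows faster than every power of $T$. Under Assumption 2, it may diverge arbitrarily slowly. The information that one observation carries about each date is measured by

$$
J_c:=(\alpha+\beta)^2A^2,\qquad J_r:=\beta^2R^2+\beta .
$$

## 3 Individual Estimation of Break Dates

For an interval of integers $I=(i,j]$, let

$$
Q(I):=\sum_{t\in I}y_{t-1}^2,\qquad N(I):=\sum_{t\in I}y_{t-1}\Delta y_t,\qquad d(I):=\frac{N(I)}{Q(I)},
$$

with $0/0:=0$, and let $SSR(I):=\sum_{t\in I}(\Delta y_t-d(I)y_{t-1})^2$. The *one-break estimator* on $(i,j]$ with search set $\mathcal K$ is any minimizer of $SSR(i,k]+SSR(k,j]$ over $k\in\mathcal K$.

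The collapse date estimator $\hat k_c$ of KS is the one-break estimator on $(0,T]$. We take $\mathcal K=[\pi T,(1-\pi)T]$ with $0<\pi<\min(\tau_e,1-\tau_r)$.

**Theorem 1.** *Let Assumptions 1–3 hold and put $J_c^*:=\min(J_c,\,g^6/T)$.*

*(i) $\hat k_c-k_c=O_p(1/J_c^*)$. Unless $J_c^*\to\infty$, $O_p$ cannot be replaced by $o_p$.*

*(ii) $P(\hat k_c=k_c)\to1$ if and only if*

$$
(\phi_a-\phi_b)\sqrt T\,g\to\infty\qquad\text{and}\qquad g/T^{1/6}\to\infty.\tag{3}
$$

*If $\alpha g^2\to\infty$, the same conclusions hold with $\mathcal K=[1,T-1]$.*

Specification (2) implies both (3) and $\alpha g^2\to\infty$, so Theorem 1 of KS is a special case.

The second condition in (3) has a simple explanation. A single slope is fitted to the third and fourth regimes. The fourth regime contributes a term of order at least $T^2$ to its denominator, so the slope has order $\min(\beta,g^2/T)$ rather than $\beta$. Exactness requires the *fitted* change in slope, multiplied by the peak $A$, to diverge. This forces $g^3/\sqrt T\to\infty$.

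This suggests splitting the sample inside the collapse regime. Let $\check k$ maximize $|y_k|$, and define

$$
\tilde s:=\min\{k>\check k:\ |y_k|\le|y_{\check k}|/2\},
$$

with $\tilde s:=T$ if there is no such date. Let $\tilde k_c$ be the one-break estimator on $(0,\tilde s]$ with search set $\{k<\tilde s:|y_k|\ge\frac34|y_{\check k}|\}$.

**Theorem 2.** *Under Assumptions 1–3, $\tilde k_c-k_c=O_p(1/J_c)$. Moreover, $P(\tilde k_c=k_c)\to1$ if and only if $(\phi_a-\phi_b)\sqrt T\,g\to\infty$.*

If $\beta=c_bT^{-b}$ with $b\le1/2$, then $\tilde k_c$ is exact for *every* mildly explosive root. The next corollary compares the two estimators for bubbles of polynomial size.

**Corollary 1.** *Let Assumptions 1 and 3 hold, let $\beta$ be as in (2), and let $g=T^\nu$ with $\nu>0$. Then $\hat k_c$ is exact if and only if $\nu>\max(1/6,\,b-1/2)$, whereas $\tilde k_c$ is exact if and only if $\nu>b-1/2$.*

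For example, if $b=1/2$ and $\nu=1/12$, then $\tilde k_c$ is exact while the error of $\hat k_c$ has order $\sqrt T$.

We turn to the recovery date. Given a split point $s$, let $\hat k_r$ be the one-break estimator on $(s,T]$ with $\mathcal K=[\underline\tau T,\overline\tau T]$, where $\tau_c<\underline\tau<\tau_r<\overline\tau<1$ as in KS. We require

$$
P(s\ge k_c)\to1,\qquad s-k_c=O_p(1/\beta).\tag{4}
$$

The choice $s=\hat k_c$ of KS satisfies (4) whenever (3) holds. The proof of Theorem 2 shows that $s=\tilde s$ always satisfies it.

**Theorem 3.** *Under Assumptions 1–3 and (4), $\hat k_r-k_r=O_p(1/J_r)$. Moreover, $P(\hat k_r=k_r)\to1$ if and only if*

$$
\beta R=(1-\phi_b)\sqrt T\,\phi_a^{k_c-k_e}\phi_b^{k_r-k_c}\to\infty .
$$

To describe the remaining cases, take three independent objects:

- $\xi\sim N(0,\int_0^{\tau_e}\omega^2)$;
- a standard two-sided Brownian motion $W$;
- a two-sided random walk $\{Z_m\}_{m\in\mathbb Z}$ with $Z_0=0$ and increments distributed as $e_t$.

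With $\sigma:=\omega(\tau_r)$ and $\kappa\ge0$, define

$$
X_\kappa(v):=\begin{cases}(\kappa\xi/\sigma)e^{-v}+\int_{-\infty}^ve^{w-v}\,dW(w),&v\le0,\\ X_\kappa(0)+W(v),&v>0.\end{cases}
$$

For $\gamma>1/2$, let

$$
\mathcal V(\kappa,\gamma):=\arg\min_{v\in\mathbb R}\Big\{X_\kappa(v)^2+\int_0^v\big(X_\kappa(w)^2-\gamma\big)dw\Big\},\tag{5}
$$

where $\int_0^v=-\int_v^0$ for $v<0$. The minimizer exists and is unique almost surely by Lemma 6.

**Theorem 4.** *In addition to the conditions of Theorem 3, let $\omega$ be Riemann integrable and continuous at $\tau_r$.*

*(i) If $\beta R\to\kappa\in(0,\infty)$ and the law of $e_t$ has no atoms, then*

$$
\hat k_r-k_r\Rightarrow\arg\max_{m\in\mathbb Z}\{\sigma\kappa\xi Z_m-\kappa^2\xi^2|m|/2\}.
$$

*(ii) If $\beta R\to0$ and $\beta R^2\to\infty$, then*

$$
\sigma^{-2}\beta^2y_{k_r}^2(\hat k_r-k_r)\Rightarrow\arg\max_{v\in\mathbb R}\{W(v)-|v|/2\}.
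$$

*(iii) If $\sqrt\beta R\to\kappa\in[0,\infty)$, then $\beta(\hat k_r-k_r)\Rightarrow\mathcal V(\kappa,1)$.*

*Parts (i) and (ii) also hold for $\tilde k_c$, with $(\beta,R,k_r,\tau_r)$ replaced throughout by $(\alpha+\beta,A,k_c,\tau_c)$.*

Every parameter sequence has a subsequence along which either $\beta R\to\infty$ or one of the three rate conditions holds. The limits in (i) and (ii) are of the classical types found by Hinkley (1970) and Yao (1987). Pang et al. (2018) found a similar division of cases for the emergence date.

**Remark 1.** Under (2), $a<b$ gives $\beta R\to\infty$, and $a>b$ gives case (iii) with $\kappa=0$. The limit $\mathcal V(0,1)$ has no nuisance parameters, even under nonstationary volatility. It is not the expression displayed in Theorem 3(ii) of KS. The two one-sided limits in their proof agree with (5) up to the unit of time, a common scale factor and an additive constant. They are then divided by different factors, $\sigma^2c_b$ on the left and $2\sigma^2c_b^2\tilde B_{c_b}^2(0)$ on the right in their notation, and this does not preserve the optimizer.

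We can now resolve the case left open in Remark 2 of KS.

**Corollary 2.** *Let the conditions of Theorem 4 and (2) hold with $k_j=\lfloor\tau_jT\rfloor$ for $j=e,c,r$. Suppose that $a=b$ and $c_a(\tau_c-\tau_e)=c_b(\tau_r-\tau_c)=:c_*$. Then $\hat k_r$ is not exact, and it behaves as follows.*

| Exponent | Order of $\hat k_r-k_r$ | Case of Theorem 4 |
|---|---|---|
| $a<1/2$ | $T^a$ | (iii), with $\kappa=0$ |
| $a=1/2$ | $1$ | (i), with $\kappa=c_b\exp\{-c_*(c_a+c_b)/2\}$ |
| $a>1/2$ | $T^{2a-1}$ | (ii) |

The next theorem shows that no other procedure improves on Theorems 2 and 3.

**Theorem 5.** *Let Assumptions 1–3 hold with Gaussian $e_t$ and $y_0=0$. Let $(n,J)$ be $(k_c,J_c)$ or $(k_r,J_r)$, and suppose that $J$ is bounded. Fix any $K>0$ and put $m=\lceil K/J\rceil$. Let $P_0$ be the law of the sample, and let $P_1$ be its law when the date $n$ is moved to $n+m$. Then every estimator $\breve k$, even one that uses knowledge of $P_0$ and $P_1$, satisfies*

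$$
\liminf_{T\to\infty}\ \max_{i=0,1}P_i\big(|\breve k-(n+im)|\ge m/2\big)>0 .
$$

*Assumptions 1–3 also hold under $P_1$, and $J$ changes only by a bounded factor.*

The same statement holds along subsequences. Hence $1/J_c$ and $1/J_r$ are the local minimax rates, and exact dating is possible if and only if the corresponding $J$ diverges. The split at $\tilde s$ attains both rates without knowledge of $\alpha$, $\beta$ or $\omega$.

## 4 Serially Correlated Case

Corollary 1 of KS asserts that their rates are unchanged for linear process errors. We re-examine the case $a>b$, in which the series is small near $k_r$ and serial correlation has a first-order effect.

**Assumption 4.** $\varepsilon_t=\sum_{j\ge0}\psi_je_{t-j}$, where $\{e_t\}$ is as in Assumption 3, $\sum_jj|\psi_j|<\infty$, and $\Omega:=(\sum_j\psi_j)^2>0$.

Let $\gamma_0:=\sum_j\psi_j^2$. Given estimators $\hat\beta$ and $\hat\Omega$, define the corrected estimator

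$$
k_r^\dagger:=\arg\min_{\underline\tau T\le k\le\overline\tau T}\{y_k^2+\hat\beta\,Q(0,k]-\hat\Omega k\}.
$$

**Theorem 6.** *Let Assumptions 1 and 4 hold, let (2) hold with $a>b$, and let $P(s=k_c)\to1$.*

*(i) If $\Omega>2\gamma_0$, then $\hat k_r/T\to_p\underline\tau\ne\tau_r$.*

*(ii) If $\Omega<2\gamma_0$, then $\beta(\hat k_r-k_r)\Rightarrow\mathcal V(0,\gamma_0/\Omega)$.*

*(iii) If $\hat\beta/\beta\to_p1$ and $\hat\Omega\to_p\Omega$, then $\beta(k_r^\dagger-k_r)\Rightarrow\mathcal V(0,1)$ for every value of $\Omega/\gamma_0$.*

Thus, with AR(1) errors whose coefficient exceeds $1/3$, least squares does not even estimate the recovery *fraction* consistently. In (iii), one may take $\hat\beta=-d(s,\lceil\underline\tau T\rceil]$.

## 5 Concluding Remarks

The attainable accuracy for the collapse and recovery dates is determined by $J_c$ and $J_r$. The usual collapse date estimator can miss the optimal rate by a power of $T$, while splitting at half of the peak attains the optimal rate for both dates.

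Our results are asymptotic, and the optimality concerns rates rather than constants. We have not revisited the emergence date, and we have treated serial correlation only in the case $a>b$.

# Appendix

Appendix A proves the results of Section 3 from the lemmas in Appendix B. Appendix C proves Theorem 6.

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $U\asymp_pV$ if $U/V$ and $V/U$ are both $O_p(1)$. Let $\mathcal F_t$ be generated by $y_0$ and $\{e_j\}_{j\le t}$. An interval is *anchored* at $n$ if it has the form $(k,n]$ or $(n,k]$.

## A. Proofs of Theorems

Write (1) as $\Delta y_t=\delta_ty_{t-1}+u_t$. Here $\delta_t$ equals $0,\alpha,-\beta,0$ in the four regimes, and $u_t=\mu_t+\varepsilon_t$ with drift $\max_t|\mu_t|=o(T^{-1/2})$. Then $N=S+M$, where

$$
S(I):=\sum_I\delta_ty_{t-1}^2,\qquad M(I):=\sum_Iy_{t-1}u_t .
$$

Put $Y:=y_{k_c}$, $\xi_T:=y_{k_e}/\sqrt T$ and $H^2:=R^2+T$. Define the profile $p_k:=\phi_a^{2(k-k_c)}$ for $k\le k_c$ and $p_k:=\phi_b^{2(k-k_c)}$ for $k\ge k_c$. Since $\log g\asymp T\alpha$ and $\log(A/R)\asymp T\beta$,

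$$
T\alpha=o(g),\qquad H=o(A),\qquad TR^2=o(A^2/\beta).\tag{A.1}
$$

We repeatedly use the following observation. Let $d_1,d_2$ be the slopes fitted by a one-break estimator $\hat k$, and let $\bar d=(d_1+d_2)/2$. If the slopes are held at these values, $\hat k$ still minimizes the sum of squares. Because

$$
(\Delta y_t-d_1y_{t-1})^2-(\Delta y_t-d_2y_{t-1})^2=-2(d_1-d_2)(y_{t-1}\Delta y_t-\bar d\,y_{t-1}^2),
$$

the date $\hat k$ maximizes, over its search set,

$$
D(k):=\iota\{N(0,k]-\bar d\,Q(0,k]\},\qquad\iota:=\operatorname{sign}(d_1-d_2).
$$

For $k$ in the two regimes adjacent to a break date $n$,

$$
D(k)-D(n)=\begin{cases}-\iota M(k,n]-\theta_-Q(k,n],&k<n,\\ \ \ \,\iota M(n,k]-\theta_+Q(n,k],&k>n.\end{cases}\tag{A.2}
$$

If $n=k_c$ and $\iota=1$, then $(\theta_-,\theta_+)=(\alpha-\bar d,\ \beta+\bar d)$. If $n=k_r$ and $\iota=-1$, then $(\theta_-,\theta_+)=(\beta+\bar d,\ -\bar d)$.

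**Proof of Theorem 1.** Let $\lambda:=\min(\alpha+\beta,g^2/T)$, so that $J_c^*=\lambda^2A^2$, and let $\bar\beta:=Y^2/(2Q(k_c,T])$. Lemmas 2(b) and 3(b) and (A.1) give $Q(k_c,T]\asymp_pA^2/\beta+T^2$ and $\bar\beta\le\beta(1+o_p(1))$. Since $\alpha=o(g^2/T)$, we have $\lambda\ge\alpha$ eventually, and $\alpha+\bar\beta\asymp_p\lambda$.

*Step 1: the fitted slopes.* Uniformly in $k$,

$$
\frac{|S(0,k]|}{Q(0,k]}\le\alpha(1+o_p(1)),\qquad\frac{|S(k,T]|}{Q(k,T]}\le\bar\beta(1+o_p(1)).\tag{A.3}
$$

Indeed, both numerators are at most $\frac12Y^2(1+o_p(1))$ by Lemma 2(c). Bounding the denominators below by their values at $k_c$ proves the first inequality for $k\ge k_c$ and the second for $k\le k_c$. For $k<k_c$, the first follows from $0\le\delta_t\le\alpha$. For $k_c\le k\le k_r$, the second ratio equals $\beta Q(k,k_r]/(Q(k,k_r]+Q(k_r,T])$, which is nonincreasing in $k$. It is zero after $k_r$.

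The estimator maximizes

$$
G(k):=\frac{N(0,k]^2}{Q(0,k]}+\frac{N(k,T]^2}{Q(k,T]}.
$$

For $I=(0,k]$ or $(k,T]$, Lemmas 2(c) and 3(b) give $M(I)^2/Q(I)=o_p(A^2/T)=o_p(\alpha A^2)$ uniformly over the trimmed set. Without trimming, $M(I)^2/Q(I)\le\sum_1^Tu_t^2=O_p(T)$, which is $o_p(\alpha A^2)$ if $\alpha g^2\to\infty$. In either case, (A.3) and Lemma 2(c) yield

$$
G(k)\le\tfrac12Y^2(\alpha+\bar\beta)(p_k+o_p(1))\ \text{ uniformly},\qquad G(k_c)=\tfrac12Y^2(\alpha+\bar\beta)(1+o_p(1)).
$$

Hence $p_{\hat k_c}\to_p1$. By Lemma 2(c) and (A.3), with probability tending to one,

$$
0<d_1\le\alpha(1+o_p(1)),\qquad0<-d_2\le\bar\beta(1+o_p(1)),
$$

and $G(\hat k_c)=\frac12Y^2(d_1-d_2)(1+o_p(1))$. Since $G(\hat k_c)\ge G(k_c)$, it follows that $d_1=\alpha+o_p(\lambda)$ and $d_2=-\bar\beta+o_p(\lambda)$. Thus $\iota=1$ and

$$
\theta_-=\tfrac12(\alpha+\bar\beta)(1+o_p(1)),\qquad\theta_+=\alpha+\beta-\theta_-\ge\theta_-(1+o_p(1)).\tag{A.4}
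$$

*Step 2: the rate.* Let $\hat I$ be the interval between $\hat k_c$ and $k_c$. Since $p_{\hat k_c}\to_p1$, it lies in $(k_e,k_r]$ with probability tending to one, and Lemma 2(a) gives $Q(\hat I)=Y^2|\hat I|(1+o_p(1))$. Now use $D(\hat k_c)\ge D(k_c)$, (A.2) and (A.4). For small $\eta>0$, they give

$$
|M(\hat I)|\ge\eta\lambda A^2|\hat I|
$$

with limiting probability arbitrarily close to one.

Apply (B.2) with $v_t=CA^2(1+\xi_T^2)$, as Lemma 5(a) permits. The conditional probability that some anchored interval of length at least $K/J_c^*$ satisfies this inequality is at most $C(1+\xi_T^2)/(\eta^2K)$. Hence $\hat k_c-k_c=O_p(1/J_c^*)$. The error is an integer, so $\hat k_c$ is exact if $J_c^*\to\infty$, which is condition (3).

*Step 3: necessity.* Suppose that $\lambda A$ is bounded along a subsequence. Choose $c'>0$ with $P(e_t\le-c')>0$, and take $c$ from Lemma 3(b). For $0<\eta<1$, consider the event

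$$
\{0<y_{k_c-1}\le\eta A\}\cap\{e_{k_c}\le-c'\}\cap\{Q(k_r,T]\ge cT^2\}.
$$

Successive conditioning, with Lemmas 2(a) and 3(b), shows that its probability is bounded away from zero. On this event, apart from a set of vanishing probability, $\bar\beta\le\min(2\beta,g^2/(cT))$. Hence $\theta_-\le C\lambda$ with $C$ independent of $\eta$. For small $\eta$,

$$
D(k_c-1)-D(k_c)\ge y_{k_c-1}(\underline\omega c'-C\eta\lambda A)>0,
$$

so $\hat k_c\ne k_c$. This proves (ii).

*Step 4: sharpness.* Suppose that $\hat k_c-k_c=o_p(1/J_c^*)$ along a subsequence on which $J_c^*$ has a finite limit. A positive limit contradicts Step 3.

If the limit is zero, choose integers $m',m\to\infty$ with $m'=o(m)$, $mJ_c^*\to0$ and $P(|\hat k_c-k_c|\le m')\to1$. By (A.2), (B.1) and Lemma 5(a),

$$
0\le D(\hat k_c)-D(k_c)=O_p(A\sqrt{m'}).
$$

Since $\alpha m\le mJ_c^*/(\alpha A^2)\to0$, Lemma 5(b) and (A.4) give

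$$
\frac{D(k_c-m)-D(k_c)}{A\sqrt m}=-\frac{\xi_T}{\sqrt m}\sum_{k_c-m+1}^{k_c}\varepsilon_t+o_p(1).
$$

Along a further subsequence, this converges to a product of independent nondegenerate centered normal variables. This contradicts $D(k_c-m)\le D(\hat k_c)$. ∎

**Proof of Theorem 2.** Lemma 2(a) gives $p_{\check k}\to_p1$. The profile increases up to $k_c$ and then decreases to $o(1)$ in steps of size $o(1)$. Therefore $P(k_c<\tilde s<k_r)\to1$ and $p_{\tilde s}\to_p1/4$. In particular, $\tilde s$ satisfies (4).

On the search set, $p_k\ge9/16+o_p(1)$. With probability tending to one, this set contains all dates within any given distance $o(1/(\alpha+\beta))$ of $k_c$. Uniformly on it, Lemma 2 gives

$$
N(0,k]=\tfrac12Y^2(p_k+o_p(1)),\qquad Q(0,k]\ge\frac{Y^2}{2\alpha}(p_k+o_p(1)),
$$

$$
N(k,\tilde s]=-\tfrac12Y^2(p_k-\tfrac14+o_p(1)),\qquad Q(k,\tilde s]\ge\frac{Y^2}{2\beta}(p_k-\tfrac14+o_p(1)),
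$$

with equalities at $k=k_c$. Thus $0<d(0,k]\le\alpha(1+o_p(1))$ and $0<-d(k,\tilde s]\le\beta(1+o_p(1))$. The explained sum of squares is

$$
\tfrac12Y^2\{p_k\,d(0,k]+(p_k-\tfrac14)|d(k,\tilde s]|\}(1+o_p(1)),
$$

and at $k_c$ it equals $\frac12Y^2(\alpha+\frac34\beta)(1+o_p(1))$. Comparing the two gives

$$
p_{\tilde k_c}\to_p1,\qquad d_1=\alpha+o_p(\alpha+\beta),\qquad d_2=-\beta+o_p(\alpha+\beta).
$$

Hence $\iota=1$ and

$$
\theta_\pm=\tfrac12(\alpha+\beta)(1+o_p(1)).\tag{A.5}
$$

Steps 2 and 3 above now apply with $\lambda$ replaced by $\alpha+\beta$. The event concerning $Q(k_r,T]$ is not needed. ∎

**Proof of Theorem 3.** By (4), $1/p_s=O_p(1)$. Lemma 2 gives, uniformly in $k$,

$$
N(s,k]=-\tfrac12Y^2p_s(1+o_p(1))\qquad(k\ge\underline\tau T),\tag{A.6}
$$

$$
Q(s,k]=\frac{Y^2p_s}{2\beta}(1+o_p(1)),\qquad Q(k,k_r]=o_p(A^2/\beta)\qquad(\underline\tau T\le k\le k_r).\tag{A.7}
$$

By (B.3) and Lemma 3(b),

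$$
\max_{k_r\le k\le\overline\tau T}|d(k,T]|=O_p\big(1/(\sqrt TH)\big)=O_p(1/T).\tag{A.8}
$$

We first show that

$$
d_1=-\beta(1+o_p(1)),\qquad d_2=o_p(\beta).\tag{A.9}
$$

*On the event $\hat k_r\ge k_r$.* Put $q=Q(k_r,\hat k_r]$ and $Q_0=Q(s,k_r]$. By (A.6) and (A.7),

$$
d_1=-\frac{\beta Q_0}{Q_0+q}(1+o_p(1)).
$$

Hence $1/|d_1|=O_p(1/\beta+TH^2/A^2)=o_p(T)$. By (A.8), $\iota=-1$ and $\theta_+=\frac12|d_1|(1+o_p(1))$. Then (A.2) and Lemma 2(c) give

$$
\theta_+q\le|M(k_r,\hat k_r]|=o_p(A^2).
$$

Since $\beta Q_0\asymp_pA^2$, this means that $q/(Q_0+q)=o_p(1)$, and (A.9) follows.

*On the event $\hat k_r<k_r$.* The claim for $d_1$ follows from (A.6) and (A.7). Put $I_1=(s,\hat k_r]$, $I=(\hat k_r,k_r]$, $I_4=(k_r,T]$ and $q=Q(I)$. Merging two intervals $I',I''$ increases the SSR by

$$
\frac{Q(I')Q(I'')}{Q(I')+Q(I'')}\,(d(I')-d(I''))^2,
$$

which is the identity underlying the decompositions in Chong (2001). Comparing $\hat k_r$ with $k_r$ therefore gives

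$$
\frac{qQ(I_4)}{q+Q(I_4)}(d(I)-d(I_4))^2\le q\,(d(I)-d(I_1))^2\le\frac{2M(I)^2}{q}+\frac{2qM(I_1)^2}{Q(I_1)^2}.
$$

By (B.3), $M(I_1)=O_p(A/\sqrt\beta)$. The last term is therefore $o_p(1)$ by (A.7).

Fix $\eta>0$ and consider the event $q\ge\eta TH^2$. On it, Lemma 4(a) shows that the right-hand side is $O_p(T\beta)$ and that

$$
d(I)=-\beta+O_p(\sqrt{\beta/T})=-\beta(1+o_p(1)).
$$

By (A.8) and Lemma 3(b), the left-hand side is then at least of order $T^2\beta^2$ in probability. Since $T\beta\to\infty$, the event has vanishing probability. Thus $q=o_p(TH^2)$, and Lemma 4(a) gives

$$
d_2=\frac{-\beta q+M(I)+M(I_4)}{q+Q(I_4)}=o_p(\beta)+O_p(\sqrt{\beta/T})+O_p(1/T)=o_p(\beta).
$$

This proves (A.9). Hence $\iota=-1$ and

$$
\theta_\pm=\tfrac12\beta(1+o_p(1)).\tag{A.10}
$$

By (A.2), the interval $\hat I$ between $\hat k_r$ and $k_r$ satisfies $|M(\hat I)|\ge\beta Q(\hat I)/3$ with probability tending to one. Lemma 4(b) gives the rate, and hence exactness when $\beta R\to\infty$.

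Conversely, let $\beta R$ be bounded along a subsequence, and take $c'$ as in Step 3 above. By Lemma 3(c), the event

$$
\{0<\beta y_{k_r}\le\underline\omega c'/2\}\cap\{e_{k_r+1}\le-c'\}
$$

has probability bounded away from zero. On it, apart from a set of vanishing probability,

$$
D(k_r+1)-D(k_r)=y_{k_r}(-u_{k_r+1}-\theta_+y_{k_r})>0,
$$

so $\hat k_r\ne k_r$. ∎

**Proof of Theorem 4.** We use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It states that if criterion processes converge weakly in the uniform norm on each compact set to a continuous process with an almost surely unique maximizer, and their maximizers are tight, then the maximizers converge weakly. By almost sure representation, this holds jointly with $\xi_T$ when the criteria converge jointly with it. Tightness follows from Theorems 2 and 3, and $\xi_T\Rightarrow\xi$ by Lemma 2(a).

*(i) and (ii).* Let $(n,\ell,\rho)$ be $(k_r,R,\beta)$ or $(k_c,A,\alpha+\beta)$. In both cases $\rho\ell$ is bounded and $\rho\ell^2\to\infty$. For fixed $L$, the integer $m=\lceil L/(\rho\ell)^2\rceil$ therefore satisfies $\rho m\to0$. Lemma 5(b), (A.2), (A.5) and (A.10) give, uniformly in $|k-n|\le m$,

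$$
\rho\{D(k)-D(n)\}=\iota\rho\ell\,\xi_T\Big(\sum_1^k\varepsilon_t-\sum_1^n\varepsilon_t\Big)-\tfrac12\rho^2\ell^2\xi_T^2|k-n|+o_p(1).
$$

The shocks in this window are independent of $\xi_T$, and their standard deviations tend uniformly to $\sigma$. The sign $\iota$ is immaterial because $\xi$ is symmetric.

In case (i), the right-hand side converges to the stated process. That process tends to $-\infty$ in both directions and has no ties almost surely.

In case (ii), put $v=\rho^2\ell^2(k-n)$. Donsker's theorem gives the limit $\sigma\xi W(v)-\xi^2|v|/2$. Conditionally on $\xi$, its maximizer is distributed as $(\sigma^2/\xi^2)\arg\max_v\{W(v)-|v|/2\}$ by Brownian scaling. Since $y_n/\ell=\xi_T+o_p(1)$, the claim follows.

*(iii).* We have $2y_{t-1}\Delta y_t=y_t^2-y_{t-1}^2-(\Delta y_t)^2$. Hence maximizing $D$ is equivalent to minimizing

$$
\Psi_T(k):=y_k^2+\beta'Q(0,k]-\Gamma_k,\tag{A.11}
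$$

where $\beta'=-2\bar d=\beta(1+o_p(1))$ and $\Gamma_k=\sum_1^k(\Delta y_t)^2$.

Fix $L$ and let $k_0=k_r-\lceil L/\beta\rceil$. By (B.4) and Lemma 2(a),

$$
\sqrt\beta\,y_{k_0}=\kappa e^L\xi_T+\sqrt\beta\,x_{k_0}+o_p(1).
$$

The second term is independent of $\xi_T$. It converges to $N(0,\sigma^2/2)$ by Lyapunov's theorem, since $\omega$ is continuous at $\tau_r$ and $T\beta\to\infty$.

Put $U_j=\sum_{k_0+1}^j\varepsilon_t$. For $k_0\le t\le k_r$,

$$
y_t=\phi_b^{t-k_0}y_{k_0}+U_t-\beta\sum_{k_0<j<t}\phi_b^{t-1-j}U_j .\tag{A.12}
$$

After $k_r$ the series is a random walk whose drift over $L/\beta$ periods is $o(\beta^{-1/2})$. Donsker's theorem for $U$, which is independent of $y_{k_0}$, now gives

$$
\sqrt\beta\,y_{k_r+\lfloor v/\beta\rfloor}/\sigma\Rightarrow X_\kappa(v)\quad\text{on }[-L,L].
$$

On this window $\max|\Delta y_t-\varepsilon_t|=o_p(1)$, so $\beta(\Gamma_{k_r+\lfloor v/\beta\rfloor}-\Gamma_{k_r})\to_p\sigma^2v$ uniformly. Therefore

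$$
\frac{\beta}{\sigma^2}\{\Psi_T(k_r+\lfloor v/\beta\rfloor)-\Psi_T(k_r)\}\Rightarrow X_\kappa(v)^2-X_\kappa(0)^2+\int_0^v(X_\kappa(w)^2-1)\,dw .
$$

Lemma 6 completes the proof. ∎

**Proof of the corollaries.** In Corollary 1, $\alpha\asymp(\log T)/T$, so Assumption 2 holds and $\alpha=o(\beta)$. Thus $J_c\asymp T^{1+2\nu-2b}$ and $g^6/T=T^{6\nu-1}$. Apply Theorems 1 and 2.

In Corollary 2, expanding the logarithms gives

$$
\log(R/\sqrt T)=-\tfrac12c_*(c_a+c_b)T^{1-2a}(1+o(1))+O(T^{-a}).
$$

Hence $R\to0$ if $a<1/2$, $\beta R\to\kappa$ if $a=1/2$, and $R\sim\sqrt T$ if $a>1/2$. Apply Theorems 3 and 4. ∎

**Proof of Theorem 5.** For the collapse, $(\alpha+\beta)m\to0$. For the recovery, $\beta m\le K+1$. Thus $m=o(T)$, and moving the date changes $A$, respectively $R$, by a bounded factor. This proves the last assertion.

The transition densities under $P_0$ and $P_1$ differ only for $n<t\le n+m$. For the collapse, the conditional means differ by $(\alpha+\beta)y_{t-1}$, and $E_0y_{t-1}^2\le CA^2$ by Lemma 5(a). For the recovery, they differ by $\beta y_{t-1}+\mu_t$. The weights listed in the proof of Lemma 3 then give $E_0y_{t-1}^2\le C(R^2+\beta^{-1}+m)$.

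In both cases, the Kullback–Leibler divergence satisfies

$$
KL(P_0,P_1)\le C(K+1)\,mJ+o(1)=O(1).
$$

For any event $E$, the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $P_0(E)+P_1(E^c)\ge\frac12e^{-KL(P_0,P_1)}$. Take $E=\{|\breve k-n|\ge m/2\}$ and note that $|\breve k-n-m|\ge m/2$ on $E^c$. ∎

## B. Lemmas

Lemmas 1–5 are stated under Assumptions 1–3. The first is a Hájek–Rényi type inequality, as used for break dates by Bai (1994). Let $M^0(I):=\sum_Iy_{t-1}\varepsilon_t$. This equals $M(I)$ when $I\subset(k_e,k_r]$.

**Lemma 1.** *Fix $n_0\le n$ and let $V(I)=\sum_Iv_t$. Let $I\subset(n_0,T]$ range over intervals anchored at $n$. Suppose that one of the following holds:*

*(a) $v_t$ is $\mathcal F_{n_0}$-measurable and $v_t\ge E[y_{t-1}^2|\mathcal F_{n_0}]$ on the intervals considered;*

*(b) $v_t=y_{t-1}^2$, and only intervals $(n,k]$ are considered.*

*Then, for positive $\mathcal F_{n_0}$-measurable $x$ and $w$,*

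$$
P\big(\exists I:\ V(I)\le w,\ |M^0(I)|\ge x\ \big|\ \mathcal F_{n_0}\big)\le Cw/x^2,\tag{B.1}
$$

$$
P\big(\exists I:\ V(I)\ge w,\ |M^0(I)|\ge xV(I)\ \big|\ \mathcal F_{n_0}\big)\le C/(x^2w).\tag{B.2}
$$

*Moreover, $|M(I)-M^0(I)|\le o(1)\sqrt{Q(I)}$ uniformly over all intervals. For a nonrandom interval $I_0$ and nonrandom $w_T$,*

$$
Q(I_0)=O_p(w_T)\quad\text{implies}\quad\max_{I\subset I_0}|M(I)|=O_p(\sqrt{w_T}).\tag{B.3}
$$

**Proof.** For intervals $(n,k]$, stop the martingale just before $V$ exceeds $w$ and apply Kolmogorov's maximal inequality. For intervals $(k,n]$ in case (a), the longest one with $V\le w$ is $\mathcal F_{n_0}$-measurable. Each sum in question is a difference of two partial sums started at its left endpoint, so the same inequality applies. This proves (B.1).

For (B.2), apply (B.1) to each class $2^iw\le V(I)<2^{i+1}w$ and sum over $i\ge0$. The bound on $M-M^0$ is the Cauchy–Schwarz inequality with $\sum\mu_t^2=o(1)$. Together with (B.1) in case (b), it gives (B.3). ∎

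**Lemma 2.** *The following statements hold uniformly in the indices.*

*(a) $Y/A=\xi_T+o_p(1)$, and $\xi_T/(T^{-1}\sum_1^{k_e}\omega^2(t/T))^{1/2}\Rightarrow N(0,1)$. In particular, $|Y|\asymp_pA$. Also, $y_k^2=Y^2(p_k+o_p(1))$ for $0\le k\le T$.*

*(b) $Q(k_r,T]=O_p(TH^2)$, and*

$$
Q(0,k]=\frac{Y^2}{2\alpha}(p_k+o_p(1))\ \ (k\le k_c),\qquad Q(k,k_r]=\frac{Y^2}{2\beta}(p_k+o_p(1))\ \ (k_c\le k\le k_r).
$$

*(c) $\max_I|M(I)|=o_p(\sqrt TA)=o_p(A^2)$. Both $S(i,j]$ and $N(i,j]$ equal $\frac12Y^2(p_j-p_i+o_p(1))$.*

**Proof.** The limit for $\xi_T$ follows from Lyapunov's theorem. Kolmogorov's inequality gives $\max_{t\le k_e}|y_t|=O_p(\sqrt T)$, so $Q(0,k_e]=O_p(T^2)=o_p(A^2/\alpha)$.

In the second regime,

$$
y_t=\phi_a^{t-k_e}\Big(y_{k_e}+\sum_{j=k_e+1}^t\phi_a^{k_e-j}\varepsilon_j\Big).
$$

The sum is uniformly $O_p(\alpha^{-1/2})=o_p(\sqrt T)$. Thus $Y/A=\xi_T+o_p(1)$ and $y_t=\sqrt{p_t}\,Y(1+o_p(1))$ uniformly.

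In the third regime,

$$
y_t=\sqrt{p_t}\,Y+x_t,\qquad x_t:=\sum_{j=k_c+1}^t\phi_b^{t-j}\varepsilon_j .\tag{B.4}
$$

Summation by parts gives $\max|x_t|\le2\max_t|\sum_{k_c+1}^t\varepsilon_j|=O_p(\sqrt T)$. Also $Ex_t^2\le C/\beta$, so $\sum x_t^2=O_p(T/\beta)=o_p(A^2/\beta)$. It follows that $\max_{t\ge k_r}|y_t|=O_p(H)=o_p(A)$.

These bounds prove (a), and summing the geometric series proves (b). Since $Q(0,T]=o_p(TA^2)$, (B.3) gives the bound on $M$. The formula for $S$ follows from (b), and $N=S+M$. ∎

**Lemma 3.** *(a) For $\eta>0$ and nonrandom nonempty intervals $I=(i,j]\subset(k_r,T]$,*

$$
\limsup_{T\to\infty}P\big(Q(I)\le\eta^2|I|(R^2+\beta^{-1}+i-k_r)\big)\le C\eta .
$$

*(b) $Q(0,\pi T]\asymp_pT^2$, and $Q(\tau T,T]\asymp_pQ(k_r,T]\asymp_pTH^2$ for $\tau_r<\tau<1$. For some $c>0$ and all large $T$, $P(Q(k_r,T]\ge cT^2|\mathcal F_{k_r})\ge1/2$.*

*(c) $y_{k_r}/\varsigma_T\Rightarrow N(0,1)$ for a nonrandom $\varsigma_T\asymp R+\beta^{-1/2}$.*

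**Proof.** Let $\bar y_I$ be the average of $y_{t-1}$ over $I$, so that $Q(I)\ge|I|\bar y_I^2$. Given $y_0$, it is affine in the shocks. The weight of $\varepsilon_t$ is:

- $R/\sqrt T$ for $t\le k_e$;
- at most $R/\sqrt T$ for $k_e<t\le k_c$;
- $\phi_b^{k_r-t}$ for $k_c<t\le k_r$;
- $1$ for $k_r<t\le i$, and at most $1$ thereafter.

Its variance is therefore at least $c(R^2+\beta^{-1}+i-k_r)$. The ratio of the largest weight to the standard deviation is $O(T^{-1/2}+\beta^{1/2})$.

For any weights $w_t$ with $\varsigma^2=\sum w_t^2$, the Berry–Esseen theorem gives

$$
\sup_zP\Big(\Big|z+\sum w_te_t\Big|\le\eta\varsigma\Big)\le\eta+C\max|w_t|/\varsigma .\tag{B.5}
$$

This proves (a). Part (c) follows from the same weights with $I=(k_r,k_r+1]$, because $y_0$ and the drift contribute $o_p(R)$.

In (b), the upper bounds were obtained in the proof of Lemma 2, and the lower bound $TH^2$ follows from (a). For the other two claims, apply (B.5) to the average over the second half of $(0,\pi T]$ given $y_0$, and over the second half of $(k_r,T]$ given $\mathcal F_{k_r}$. Each average has bounded weights and conditional variance at least $cT$. ∎

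**Lemma 4.** *(a) $\displaystyle\max_{k_c\le k<k_r}\frac{M(k,k_r]^2}{Q(k,k_r]+TH^2}=O_p(T\beta)$.*

*(b) The longest interval $I\subset(k_c,T]$ that is anchored at $k_r$ and satisfies $|M(I)|\ge\beta Q(I)/3$ has length $O_p(1/J_r)$.*

**Proof.** First consider $I=(k,k_r]$. Condition on $\mathcal F_{k_c}$ and put $V(I)=E[Q(I)|\mathcal F_{k_c}]$. By (B.4), the vector $(y_{t-1})_{t\in I}$ equals $f+Be$, where $f$ is $\mathcal F_{k_c}$-measurable and $e$ collects the later innovations. The nonrandom matrix $B$ has absolute row and column sums at most $\overline\omega/\beta$, so $\|B\|\le\overline\omega/\beta$. Since $V(I)=\|f\|^2+\operatorname{tr}(B'B)$ and $Ee_t^4<\infty$,

$$
\operatorname{Var}(Q(I)|\mathcal F_{k_c})\le C\{\|B'f\|^2+\operatorname{tr}[(B'B)^2]\}\le C\beta^{-2}V(I).\tag{B.6}
$$

Let $K\ge1$. Apply Chebyshev's inequality to the shortest interval in each nonempty class $2^iK\le\beta^2V(I)<2^{i+1}K$, $i\ge0$, and use the monotonicity of $Q$. With probability at least $1-C/K$,

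$$
Q(I)\ge V(I)/4\quad\text{whenever }V(I)\ge K\beta^{-2}.\tag{B.7}
$$

(a) Let $z=TH^2$, which eventually exceeds $\beta^{-2}$. We have

$$
V(k_c,k_r]/z=O_p(A^2/R^2)=O_p(\phi_b^{-2T}).
$$

Hence the number of nonempty classes $2^iz\le V(I)+z<2^{i+1}z$ is $O_p(T\beta)$, and this number is $\mathcal F_{k_c}$-measurable. By (B.1), the conditional probability that $M(I)^2\ge x(V(I)+z)$ for some $I$ in a given class is at most $C/x$. A union bound gives $\max_IM(I)^2/(V(I)+z)=O_p(T\beta)$. On (B.7), $V(I)+z\le(K+4)(Q(I)+z)$ for all $I$, which proves (a).

(b) By (B.2), with probability at least $1-C/K$, we have $|M(I)|<\beta V(I)/12$ whenever $V(I)\ge K\beta^{-2}$. Together with (B.7), this shows that any $I=(k,k_r]$ with the stated property has $V(I)<K\beta^{-2}$. For $k_c\le t\le k_r$,

$$
E[y_t^2|\mathcal F_{k_c}]\ge p_tY^2+(1-p_t)\frac{\underline\omega^2}{2\beta}\ge\max\Big\{p_{k_r}Y^2,\ \min\Big(Y^2,\frac{\underline\omega^2}{2\beta}\Big)\Big\}\asymp_pR^2+\beta^{-1}.
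$$

Since $R^2+\beta^{-1}=J_r/\beta^2$, we obtain $|I|=O_p(1/J_r)$.

Now consider $I=(k_r,k]$. If $Q(I)\ge K\beta^{-2}$, then $|M(I)-M^0(I)|\le\beta Q(I)/6$ for large $T$. By (B.2) in case (b), with probability at least $1-C/K$, every $I$ with the stated property therefore has $Q(I)<K\beta^{-2}$. For $m=\lceil L/J_r\rceil$, Lemma 3(a) gives

$$
\limsup_{T\to\infty} P\big(Q(k_r,k_r+m]<K\beta^{-2}\big)\le C\sqrt{K/L}.
$$

Outside these two exceptional events, $|I|\le m-1<L/J_r$. Choose $K$ large and then $L$ large. ∎

**Lemma 5.** *(a) $E[y_t^2|\mathcal F_{k_e}]\le CA^2(1+\xi_T^2)$ for $k_e\le t\le k_r$.*

*(b) Let $(n,\ell,\rho)=(k_c,A,\alpha+\beta)$, or let $(n,\ell,\rho)=(k_r,R,\beta)$ with $\beta R^2\to\infty$. Let $m\ge1$ with $\rho m\to0$. Then $y_n/\ell=\xi_T+o_p(1)$ and, uniformly over $I$ anchored at $n$ with $|I|\le m$,*

$$
Q(I)=\ell^2\{\xi_T^2|I|+o_p(m)\},\qquad M(I)=\ell\Big\{\xi_T\sum_I\varepsilon_t+o_p(\sqrt m)\Big\}.
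$$

*For intervals to the left of $k_c$, it suffices that $\alpha m\to0$.*

**Proof.** In $y_t$, the weights of $y_{k_e}$ and of all later shocks are at most $g$. This gives (a).

For (b), let $|t-n|\le m$. Given $\mathcal F_{k_e}$, the mean of $y_t$ is $\ell\xi_T(1+o(1))+o(\ell)$. Its conditional variance is $O(g^2/\alpha+m)$ if $n=k_c$, and $O(R^2/(T\alpha)+\beta^{-1}+m)$ if $n=k_r$. Both are $o(\ell^2)$. Hence

$$
\max_{|t-n|\le m}E[(y_t/\ell-\xi_T)^2|\mathcal F_{k_e}]=o_p(1).
$$

Markov's inequality gives the claims for $y_n$ and $Q$. Kolmogorov's inequality for $\sum(y_{t-1}/\ell-\xi_T)\varepsilon_t$, with the bound on $M-M^0$, gives the claim for $M$. To the left of $k_c$, the argument does not involve $\beta$. ∎

**Lemma 6.** *For $\kappa\ge0$ and $\gamma>1/2$, the criterion $\Psi$ in (5) has a unique minimizer almost surely.*

**Proof.** Write $X=X_\kappa$. The fraction of time that Brownian motion spends in a bounded set tends to zero almost surely, so $\Psi(v)\to\infty$ as $v\to\infty$. As $v\to-\infty$ with $\kappa=0$, the ergodic theorem gives $|v|^{-1}\int_v^0X^2\to1/2<\gamma$. If $\kappa>0$, then $\Psi(v)\sim\frac12(\kappa\xi/\sigma)^2e^{2|v|}$. In either case $\Psi(v)\to\infty$, and so the minimum is attained.

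For uniqueness, it suffices to show that, for rational $r<r'$,

$$
F:=\inf_{v\ge r'}\Psi(v)-\inf_{v\le r}\Psi(v)
$$

is nonzero almost surely. Note that $F$ equals $\int_r^{r'}X^2$ plus a functional of $X$ outside $(r,r')$.

Take a smooth $f\not\equiv0$ supported in $(r,r')$. Put $h=f'+f\,1_{\{v<0\}}$ and $\zeta=\int h\,dW/\int h^2$. Then $W-\zeta\int_0^\cdot h$ is independent of the nondegenerate normal variable $\zeta$. Substituting this process for $W$ in the definition of $X$ produces $X-\zeta f$, which is therefore also independent of $\zeta$. Given $X-\zeta f$, the variable $F$ is a quadratic polynomial in $\zeta$ with leading coefficient $\int f^2>0$. Hence $P(F=0)=0$. ∎

## C. Proofs in the Serially Correlated Case

**Proof of Theorem 6.** Under Assumption 4, $n^{-1/2}\sum_1^{\lfloor n\cdot\rfloor}\varepsilon_t$ converges weakly to a Brownian motion with variance $\Omega$ (Phillips and Solo, 1992). The spectral density is bounded, so $\sum_{k_e+1}^{k_c}\phi_a^{k_e-j}\varepsilon_j=O_p(\alpha^{-1/2})$. Thus $|Y|\asymp_pA$ as in Lemma 2, and $A$ exceeds every power of $T$.

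Let $\underline k=\lceil\underline\tau T\rceil$. Since $a>b$, the contribution of $Y$ to $y_t$ for $t\ge\underline k$ is $o_p(T^{-j})$ for every $j$. On this range we may therefore replace $y_t$ by the process started from zero at $k_c$. Summation by parts gives $\max_{t\ge\underline k}|y_t|=O_p(\sqrt T)$. By dominated convergence over the autocovariances,

$$
Ey_t^2=\frac{\Omega}{2\beta}(1+o(1))\quad\text{uniformly in }\underline k\le t\le k_r .
$$

We need three bounds. First, (B.6) holds unconditionally with $f=0$ and $\|B\|\le\sum|\psi_j|/\beta$. Hence $\operatorname{Var}Q(I)\le C|I|\beta^{-3}$ for $I\subset(\underline k,k_r]$. Fix $\eta>0$, apply Chebyshev's inequality on a geometric grid of lengths with ratio close to one, and use the monotonicity of $Q$. With probability at least $1-C_\eta/K-o(1)$,

$$
|\beta Q(k_r-m,k_r]-\Omega m/2|\le\eta m\qquad\text{for }K/\beta\le m\le k_r-\underline k .\tag{C.1}
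$$

Second, given $\mathcal F_{k_r}$, the average of $y_{t-1}$ over $(k_r,k_r+m]$ has bounded weights on the $e_t$. Because $\Omega>0$, its variance is at least $cm$ for large $m$. For fixed $L$, (B.5) gives

$$
P\big(\beta Q(k_r,k_r+m]\le2Lm\big)\le C_L(\beta m)^{-1/2}.
$$

Sum this over dyadic lengths. With probability at least $1-C_L/\sqrt K-o(1)$,

$$
\beta Q(k_r,k_r+m]\ge Lm\qquad\text{for }K/\beta\le m\le T-k_r .\tag{C.2}
$$

The same use of (B.5) gives $Q(\overline\tau T,T]\asymp_pT^2$.

Third, uniformly over $I\subset(\underline k,T]$ anchored at $k_r$,

$$
\sum_I(\Delta y_t)^2=\gamma_0|I|+o_p(1)(|I|+1/\beta).\tag{C.3}
$$

For $\sum_I\varepsilon_t^2$, this is the ergodic theorem applied in both directions of time. The remainder $\sum_I(\Delta y_t-\varepsilon_t)^2$ equals $\beta^2Q(I)$ on the left of $k_r$ and $\sum_I\mu_t^2$ on the right. It is negligible by (C.1) and the order of the drift.

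Next consider the fitted slopes, uniformly over the search set. We have

$$
Q(k_c,k]\ge Y^2,\qquad Q(k_r,T]=O_p(T^2),\qquad M(I)^2\le Q(I)\sum_1^Tu_t^2 .
$$

Therefore $d(k_c,k]=-\beta(1+o_p(1))$. Also,

$$
2N(k,T]=y_T^2-y_k^2-\sum_{k+1}^T(\Delta y_t)^2=O_p(T),
$$

so $d(k,T]=O_p(1/T)$. Thus (A.9) holds, and $\hat k_r$ minimizes (A.11).

The estimator $k_r^\dagger$ minimizes (A.11) with $\beta'=\hat\beta$ and $\Gamma_k=\hat\Omega k$. Put $\gamma_*=\gamma_0$ for $\hat k_r$ and $\gamma_*=\Omega$ for $k_r^\dagger$. In both cases, the increments of $\Gamma$ satisfy (C.3) with $\gamma_*$ in place of $\gamma_0$.

(i) Use (C.1)–(C.3), $y_k^2\ge0$ and $y_{\underline k}^2=O_p(1/\beta)=o_p(T)$. Uniformly over the search set,

$$
\Psi_T(k)-\Psi_T(\underline k)\ge(\Omega/2-\gamma_0)(k-\underline k)-o_p(T).
$$

Since $\Omega/2>\gamma_0$, we obtain $\hat k_r-\underline k=o_p(T)$.

(ii) and (iii). Here $\gamma_*>\Omega/2$. Choose $\eta<\gamma_*-\Omega/2$ and $L>\gamma_*$. On the events (C.1) and (C.2), apart from a set of vanishing probability,

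$$
\Psi_T(k)-\Psi_T(k_r)\ge c|k-k_r|-y_{k_r}^2\qquad\text{whenever }|k-k_r|\ge K/\beta .
$$

Since $y_{k_r}^2=O_p(1/\beta)$, the minimizer lies within $O_p(1/\beta)$ of $k_r$.

Finally, apply the functional central limit theorem to (A.12) with $k_0=k_r-\lceil L'/\beta\rceil$. On a fixed compact set of $v$, the contribution of $y_{k_0}$ to $\sqrt\beta\,y_{k_r+\lfloor v/\beta\rfloor}$ is $O_p(e^{-L'})$. Letting $T\to\infty$ and then $L'\to\infty$ gives

$$
\sqrt{\beta/\Omega}\;y_{k_r+\lfloor v/\beta\rfloor}\Rightarrow X_0(v).
$$

Together with (C.3), this yields

$$
\frac\beta\Omega\{\Psi_T(k_r+\lfloor v/\beta\rfloor)-\Psi_T(k_r)\}\Rightarrow X_0(v)^2-X_0(0)^2+\int_0^v\Big(X_0(w)^2-\frac{\gamma_*}{\Omega}\Big)dw .
$$

Lemma 6 and the argmax theorem complete the proof. ∎
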